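\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\Kb}{\bar K}

\title{Beyond a Known Partition: Latent Class Models with Enough Connected, Informative Blocks Are Unique up to a Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent class models with shared block structure replace local independence by independence between unknown blocks of items. Classical identifiability theory takes the blocks as given, so it does not say whether the same distribution has other classes with other blocks. We study this question for nonparametric blocks of arbitrary size. Consider the representations with at most $\Kb$ classes and more than $2+\log_2\Kb$ blocks, in which no block factorizes in any class and the class laws on each block are linearly independent. We prove that all such representations of a distribution are vertices of a single, unique tree, over which the distribution factorizes with possibly signed factors. Within this family, the number of classes, the partition and the class laws are therefore identifiable if every block has fewer than half of the items, or if three items are known to lie in different blocks. The required number of blocks is optimal to within one, and the constants one half and three are optimal. Finally, for fixed $\Kb$, bounded numbers of categories, low-order signals bounded below and blocks of fewer than half of the $J$ items, a polynomial-time estimator recovers the partition and the number of classes from $O(\log J)$ observations. It needs no Gaussian copula, no growing number of blocks and no clustering of individuals.
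\end{abstract}

\section{Introduction}

In a classical latent class model, local independence says what a class is: a subpopulation in which the responses are unrelated. Survey items on one topic and neighboring genetic markers remain dependent within subpopulations, so this definition is often too narrow. \citet{LG} relax it by dividing the items into blocks that are independent given the class. The blocks are shared by all classes, may be large, and are learned from the data.

Once the blocks are unknown, an association between items can be attributed either to the classes or to a block. Two analysts could then fit the same population exactly, with different blocks and different subpopulations. The standard theory does not address this possibility. The theorems of \citet{Kruskal} and \citet{AMR} show that three blocks with linearly independent class laws determine the classes, but they compare two models with the \emph{same} blocks. Two different partitions may have no common coarsening to which these theorems apply. \citet{LG} obtain consistency under a Gaussian copula by first classifying every individual correctly, which for blocks of equal size requires their number to grow with the sample size. Other work on unknown dependence gives generic statements or assumes sparse graphs (see Supplement~\ref{supp:lit}).

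We determine how two such representations can be related. We assume that each block is internally dependent in every class and is informative about the class. We place no bound on block sizes and use no parametric form. Two representations with different classes and sufficiently many blocks turn out to be either \emph{nested} or \emph{crossed}. In the nested case, one block of each representation contains all but one of the blocks of the other, as happens for two hidden variables of a latent tree. In the crossed case, the partitions overlap like the rows and columns of a table. We show that crossing requires exponentially many classes, and we find the exact exponent when each block has full rank.

It follows that, with at most $\Kb$ classes and more than $2+\log_2\Kb$ full-rank blocks, all representations of a distribution lie on one tree. The tree is a conclusion and is not assumed. The only remaining freedom is the choice of a vertex, and it disappears if no block holds half of the items. Thus not knowing the partition raises the three blocks of the classical theorem to $\lfloor\log_2\Kb\rfloor+3$, and this count is within one of the best possible. The main tool is a rank inequality: when two groups of items each identify the class, mixing cannot hide dependence that the remaining items show in every class.

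The proof looks at only a bounded number of items at a time, which makes it useful for estimation. Under quantitative versions of the assumptions, we construct a three-step estimator that recovers the partition from $O(\log J)$ observations. It also estimates all class-specific pairwise laws at the rate $\sqrt{\log J/N}$. The number of blocks may stay fixed, and a block may hold almost half of the items.

Section~\ref{sec:setup} defines the model and the assumptions. Section~\ref{sec:id} presents the identifiability results and their sharpness, Section~\ref{sec:est} presents the estimator, and Section~\ref{sec:disc} lists open questions. All proofs are in Supplements~\ref{supp:main} and~\ref{supp:lem}.

\paragraph{Notation.}
Write $[J]=\{1,\dots,J\}$. Item $j$ has response $R_j\in[C_j]$. A \emph{table} on $A\subseteq[J]$ is a real function of the response pattern $r_A$, and $P^A$ is the marginal of a law $P$ on $A$. The product of tables on disjoint sets is written $\otimes$. A set $S$ \emph{splits} $A$ if $A\cap S$ and $A\setminus S$ are both nonempty. A table on $A$ is a \emph{product across} $S$ if it is the product of a table on $A\cap S$ and a table on $A\setminus S$. We write $\sigma_K$ for the $K$th largest singular value and $\|\cdot\|_{\max}$ for the largest absolute entry.

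\section{Model Setup}\label{sec:setup}

\subsection{Block-dependent latent class models}

A \emph{representation} of the law $P$ of $(R_1,\dots,R_J)$ is an identity
\begin{equation}\label{eq:model}
P=\sum_{k=1}^K\pi_kP_k,\qquad P_k=P_k^{V_0}\otimes P_k^{V_1}\otimes\cdots\otimes P_k^{V_L},
\end{equation}
where $\pi_k>0$, the $P_k$ are probability laws, and $V_0,\dots,V_L$ are disjoint with union $[J]$. The nonempty sets $V_1,\dots,V_L$ are the \emph{blocks}. The set $V_0$ is the \emph{remainder}. It may be empty, it is not counted as a block, and nothing is assumed about its class laws. It can collect any groups of items that violate the assumptions below.

A set $A$ has \emph{full rank} if the matrix $\Theta_A=[P_1^A,\dots,P_K^A]$ has rank $K$. Every superset of a full-rank set has full rank, because marginalization is linear.

We write a second representation of the same law as $P=\sum_{m=1}^{K'}\pi'_mQ_m$, with blocks $W_1,\dots,W_{L'}$ and remainder $W_0$. The two have \emph{the same classes} if $K=K'$ and, after relabeling, $\pi_k=\pi_k'$ and $P_k=Q_k$ for all $k$.

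\subsection{Assumptions}

Every law has a representation with one class and one block, so some conditions are needed on both representations being compared. Fix integers $\Kb\ge2$ and $s\ge1$. The first condition says that blocks cannot be divided further.

\begin{assumption}[Connected blocks]\label{a:conn}
For all $k\in[K]$ and $\ell\in[L]$, the law $P_k^{V_\ell}$ is not a product across any set that splits $V_\ell$.
\end{assumption}

\begin{assumption}[Informative blocks]\label{a:inf}
On each block the $K$ class laws are distinct, and every union of $s$ blocks has full rank.
\end{assumption}

\begin{assumption}[Enough blocks]\label{a:L}
We have $K\le\Kb$ and $L>2s+\log_2\Kb$. If $s\ge2$, we also have $L\ge4s+2$.
\end{assumption}

A representation that satisfies all three is called \emph{admissible}. The main case is $s=1$, where Assumption~\ref{a:inf} is the linear independence condition of \citet{AMR}. Four blocks then suffice for up to three classes, five for up to seven, and six for up to fifteen.

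Larger $s$ allows blocks as small as one binary item. Distinctness alone gives Assumption~\ref{a:inf} with $s=\Kb-1$. Indeed, given $k$, assign a separate block to each $k'\ne k$, and choose on it a linear functional that vanishes at the law of class $k'$ but not at that of class $k$. The product of these functionals isolates class $k$.

In the Gaussian copula model of \citet{LG}, a nonzero latent correlation makes the two responses dependent. Assumption~\ref{a:conn} therefore holds when the nonzero correlations connect each block in each class. Their own assumption pools the edges over the classes. Proposition~\ref{p:sharp}(e) shows that pooling is not enough in our nonparametric setting.

\section{Identifiability with Unknown Blocks}\label{sec:id}

\subsection{Nested and crossed representations}

Two representations are \emph{nested} if
\[
V_0\cup V_\ell\cup W_0\cup W_c=[J]\qquad\text{for some }\ell\in[L],\ c\in[L'].
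\]
With empty remainders, this says that $V_\ell$ contains every block of the second representation except $W_c$, and conversely. They are \emph{crossed} if any $s$ blocks of either one together meet all but at most $2s$ blocks of the other. Both notions depend only on the partitions.

\begin{theorem}\label{t:main}
Let two representations of $P$ satisfy Assumptions~\ref{a:conn} and~\ref{a:inf}, with $L,L'\ge2s+2$.
\begin{enumerate}[(a)]
\item They have the same classes, or they are nested, or they are crossed.
\item If they are crossed and $L'\ge4s+2$, then $K'\ge2^{L-2s}$.
\item If both are admissible, then they have the same classes or they are nested.
\end{enumerate}
\end{theorem}

The theorem has no exceptional null set, and it does not assume $K=K'$ or $L=L'$. Very little prior information is needed to exclude nesting.

\begin{corollary}\label{c:id}
The number of classes, the proportions and the class laws are identifiable, up to relabeling, in each of the following families:
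\begin{enumerate}[(a)]
\item admissible representations with $|V_0|+\max_{\ell\in[L]}|V_\ell|<J/2$;
\item admissible representations in which three specified items lie in three different blocks.
\end{enumerate}
Among the members of either family with empty remainder, the partition is identifiable as well.
\end{corollary}

When the remainder is not empty, the class laws still determine the finest partition over which they all factorize, including the partition of $V_0$.

\begin{remark}[General responses]
Theorem~\ref{t:main} and Corollary~\ref{c:id} hold for responses in arbitrary measurable spaces. For two given representations, only finitely many statements of linear independence, non-factorization and inequality of laws are involved. Each is witnessed by finitely many measurable rectangles. A finite discretization of each item therefore preserves all of them, and the finite case applies.
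\end{remark}

\subsection{The tree of all representations}

Let $\cN$ be the set of admissible representations of $P$ with empty remainder, up to relabeling. Write $K_v$, $L_v$, $\pi_{v,k}$ and $P_{v,k}$ for the components of $v\in\cN$. A \emph{branch} at a vertex of a tree is a connected component left after deleting that vertex.

\begin{theorem}\label{t:tree}
Suppose that $\cN$ is nonempty.
\begin{enumerate}[(a)]
\item There is a unique tree with the following properties. Its vertices are the elements of $\cN$ and further vertices called hubs. Each edge joins an element of $\cN$ to a hub, and each item is attached to one hub. The branches at each $v\in\cN$ carry the blocks of $v$, one block per branch. In particular, $\sum_{v\in\cN}(L_v-2)\le J-2$.
\item Let $\partial h$ be the neighbors of a hub $h$ and $D_h$ its items. There are real arrays $\mu_h$, each with entries summing to one, such that
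\begin{equation}\label{eq:tree}
\mu(z,r)=\frac{\prod_h\mu_h(z_{\partial h},r_{D_h})}{\prod_{v\in\cN}\pi_{v,z_v}^{\,L_v-1}},\qquad z\in\prod_{v\in\cN}[K_v],
\end{equation}
satisfies $\sum_{z:\,z_v=k}\mu(z,r)=\pi_{v,k}P_{v,k}(r)$ for all $v$, $k$ and $r$.
\item Fix a hub $h$ and $\epsilon<1/2$. Suppose that, for each $v\in\partial h$, the class of $v$ can be predicted from the items outside the branch containing $h$, with error at most $\epsilon$ in every class. Then $\|\mu_h\|_1\le(1-2\epsilon)^{-|\partial h|}$.
\end{enumerate}
\end{theorem}

Thus every admissible representation with empty remainder is obtained from the single model \eqref{eq:tree}, by keeping one hidden variable and summing out the others. The arrays $\mu_h$ can have negative entries. Part (c) shows that their negative mass is small when the neighboring classes are measured accurately.

\subsection{Sharpness}

\begin{proposition}\label{p:sharp}
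In each case below, some law has two representations with different classes and empty remainders. Both satisfy Assumption~\ref{a:inf} with $s=1$. In (a)--(d) they also satisfy Assumption~\ref{a:conn}, and in (b)--(e) they are not nested.
\begin{enumerate}[(a)]
\item Both are admissible for $\Kb=2$, their largest blocks have exactly $J/2$ items, and items $1$ and $J$ lie in different blocks of each. The hub array between them can have negative entries.
\item $L=L'\ge3$ is arbitrary and $K=K'=2^{L-1}$.
\item $L\ge4$ is any even number, $L'\ge6$ is arbitrary, the two are crossed, and $K'=2^{L-2}$.
\item $L=L'=4$ and $K=K'=4$.
\item $L=L'\ge6$ is arbitrary, $K=K'=2L$, and each block is connected in at least one class.
\end{enumerate}
\end{proposition}

Part (a) shows that one half and three are the right constants in Corollary~\ref{c:id}. Part (c) shows that Theorem~\ref{t:main}(b) is exact for $s=1$ and even $L$. Part (d) shows that the strict inequality in Assumption~\ref{a:L} cannot be made weak.

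For $s=1$ and $\Kb\ge4$, Theorem~\ref{t:main}(c) holds with $\lfloor\log_2\Kb\rfloor+3$ or more blocks, and by part (b) it fails with $\lfloor\log_2\Kb\rfloor+1$. The term $2s$ is needed even for a known partition, since mixtures of $s+1$ binomial laws with $2s$ trials are not identifiable \citep{Teicher}.

\section{Estimation Method with Entry-wise Guarantees}\label{sec:est}

We observe $N$ independent response vectors $\mathbf R_1,\dots,\mathbf R_N$ from $P$, with empirical law $\widehat P$. For a table $p$ on two items, let $\dep(p)$ be the $\|\cdot\|_{\max}$ distance between $p$ and the product of its two margins. The constants $\Kb$, $C_{\max}$, $d$ and $\gamma>0$ are fixed and known, with $\gamma$ rational. The values of $K$ and $L$ are unknown.

\begin{assumption}[Signal strength]\label{a:sig}
The true representation is admissible with $s=1$ and has empty remainder. Moreover:
\begin{enumerate}[(a)]
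\item $C_j\le C_{\max}$ and $\pi_k\ge\gamma$ for all $j$ and $k$;
\item each block contains a nonempty set $H$ of at most $d$ items with $\sigma_K(\Theta_H)\ge\gamma$;
\item in each class $k$, each block is connected by the pairs with $\dep(P_k^{\{j,j'\}})\ge\gamma$.
\end{enumerate}
\end{assumption}

This allows the classes to differ on only a bounded number of items, so individual labels need not be estimable. The method uses two small rational constants $\epsilon$ and $\eta$.

\subsection{Step 1: Listing candidate block structures}

An \emph{outline} consists of:
\begin{itemize}
\item an integer $K\le\Kb$ and a partition of $[J]$ into $L>2+\log_2\Kb$ blocks;
\item for each block $V_\ell$, a nonempty subset $H_\ell$ of at most $d$ items, called its \emph{probe};
\item graphs $G_1,\dots,G_K$ on $[J]$, each having the blocks as its connected components.
\end{itemize}
A \emph{guess} consists of $K\le\Kb$, four sets $H^1,\dots,H^4$ of at most $d$ items, and tables $\phi_k^a$ on $H^a$, for $k\in[K]$ and $a\in[4]$, with entries in $\epsilon\mathbb Z\cap[-\gamma^{-2},\gamma^{-2}]$. Each guess gives four estimates of a class law on a set $A$:
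\begin{equation}\label{eq:rew}
\widehat P_{k,a}^A(r)=\frac1N\sum_{i=1}^N\phi_k^a(\mathbf R_{i,H^a})\,\mathbb I(\mathbf R_{i,A}=r).
\end{equation}
An estimate may be biased when $A$ meets the block containing $H^a$, so we take a vote.

For each guess, join $j$ and $j'$ in $G_k$ if $\dep(\widehat P_{k,a}^{\{j,j'\}})\ge3\gamma/4$ for at least three values of $a$. Take the components of $G_1$ as blocks. In each block, choose as probe any nonempty set $H$ of at most $d$ items such that $\sigma_K([\widehat P_{1,a}^H,\dots,\widehat P_{K,a}^H])\ge3\gamma/4$ for at least three values of $a$. Keep the result if it is an outline.

\subsection{Step 2: Testing the candidates on small margins}

A \emph{local model} for an outline on $D\subseteq[J]$ is a $K$-class representation of some law on $D$, whose blocks are the nonempty sets $V_\ell\cap D$, such that
\[
\pi_k\ge\gamma/2,\qquad \sigma_K(\Theta_{H_\ell})\ge\gamma/2,\qquad \dep(P_k^{\{j,j'\}})\ge\gamma/2
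\]
for every $k$, every probe $H_\ell\subseteq D$ and every edge $\{j,j'\}\subseteq D$ of $G_k$. Let $\cM_D$ be the compact set of laws of these local models, and put
\[
t_0=\lfloor\log_2\Kb\rfloor+1,\qquad M=5d+6\Kb+2\Kb t_0+6.
\]
The outline \emph{passes} if $\widehat P^D$ is within $\eta$ of $\cM_D$, in $\|\cdot\|_{\max}$, for every nonempty $D$ with $|D|\le M$. Select any passing outline whose blocks all have fewer than $J/2$ items.

\subsection{Step 3: Estimating the class-specific laws}

Take three probes $H_1,H_2,H_3$ of the selected outline. Fit a $K$-class model with these three blocks to $\widehat P^{H_1\cup H_2\cup H_3}$. The fit minimizes the $\|\cdot\|_{\max}$ distance, to accuracy $1/N$, subject to $\pi_k\ge\gamma$ and $\sigma_K(\Theta_{H_a})\ge\gamma^3/16$.

Let $\phi_k^a$ be the $k$th row of the pseudoinverse of $\widehat\Theta_{H_a}\diag(\widehat\pi)$. For a pair $A=\{j,j'\}$, choose $a\in[3]$ whose block contains neither item, and define $\widehat P_k^A$ by \eqref{eq:rew} with $H^a=H_a$.

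\begin{theorem}\label{t:est}
There are $\epsilon,\eta,c_1,c_2>0$, depending only on $(\Kb,C_{\max},d,\gamma)$, with the following property. Let $\delta\in(0,1)$. If Assumption~\ref{a:sig} holds and $N\ge c_1\log(J/\delta)$, then with probability at least $1-\delta$:
\begin{enumerate}[(a)]
\item Some listed outline passes and has the true $K$ and partition. Any two passing outlines are nested or have the same $K$ and partition.
\item If every true block has fewer than $J/2$ items, then the selected outline has the true $K$ and partition, and after relabeling
\[
\max_k|\widehat\pi_k-\pi_k|+\max_{k,\,j\ne j'}\big\|\widehat P_k^{\{j,j'\}}-P_k^{\{j,j'\}}\big\|_{\max}\le c_2\sqrt{\frac{\log(J/\delta)}N}.
\]
\end{enumerate}
The running time is polynomial in $N$ and $J$, with an exponent depending on $\Kb$ and $d$.
\end{theorem}

In the copula model, under the parameter bounds of \citet[Assumption 3]{LG}, the thresholds and latent correlations are Lipschitz functions of the pairwise laws. Part (b) then gives the entry-wise covariance rate that their precision-matrix step takes as input, with a fixed number of blocks and without their separation condition.

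Neither guarantee contains the other. Their method is much faster, and their theory allows growing $K$ and vanishing edge strengths. Our constants come from compactness arguments and are not explicit.

\section{Discussion}\label{sec:disc}

For connected and informative blocks, block independence determines the latent classes up to the choice of a vertex in one tree, once the number of blocks exceeds a logarithmic threshold. A fitted partition with a dominant block deserves caution, because that block may contain another class variable that explains the data equally well.

Several questions remain. First, for $s=1$ we have not settled the case $L=\lfloor\log_2\Kb\rfloor+2$ for general $\Kb$. For $s\ge2$ we do not know whether $L\ge4s+2$ is needed. Second, a description of the ambiguities under pooled connectivity would have to include the class-dependent trees of Proposition~\ref{p:sharp}(e). Finally, it would be useful to have a practical estimator in the regime of Theorem~\ref{t:est}, with explicit dependence on $K$ and $\gamma$.

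\newpage
\appendix
\begin{center}\Large Supplement\end{center}

\section{Additional Related Work}\label{supp:lit}

\paragraph{Block-dependent latent class models}
The uniqueness theorems of \citet{Kruskal}, \citet{AMR} and \citet{LP} concern a fixed grouping of the variables. \citet{MBV} and \citet{BC} learn the blocks, allow them to vary by class, and state generic identifiability results based on those of Kruskal and Allman et al. Our Assumption~\ref{a:conn} is the Kronecker inseparability condition of \citet{BC}. A generic result does not describe the exceptional laws or their competing representations, which is the subject of Theorems~\ref{t:main} and~\ref{t:tree}.

\paragraph{Mixtures of graphical models}
\citet{AHHK} and \citet{MGRS} learn unknown graphs in the presence of a latent class by testing ranks of probability tables. They assume small separators or bounded degree, whereas our blocks may be arbitrarily large cliques. The reweighting in \eqref{eq:rew} is the usual multi-view device \citep{AHK}.

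\paragraph{Latent trees}
\citet{Chang} and \citet{Zhang} study models that are assumed to be trees. It is well known that the root of such a model can be moved without changing the law, and this is the source of Proposition~\ref{p:sharp}(a). Theorem~\ref{t:tree} is a converse for admissible representations.

\paragraph{Quantum information}
The closest question we know is that of \citet{Riedel}, who asks when decompositions of a quantum state that are recorded in several regions are compatible. He proves compatibility under an overlap condition, by acting on disjoint regions, and gives the grid of the Shor code as an obstruction. Lemma~\ref{l:same} also exploits disjoint regions. Proposition~\ref{p:sharp}(c) adapts the identity behind the Shor code, and part (d) uses the four-qubit error-detecting code. The comparison of two groups in Lemma~\ref{l:rank} is modeled on entropy proofs of the quantum Singleton bound \citep{KL,CC}. No result from this literature is needed below.

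\section{Proof of Main Results}\label{supp:main}

\subsection{Proof of Theorem~\ref{t:main} and Corollary~\ref{c:id}}

Let $T$ be a table on $D$. Arrange it as a matrix indexed by $r_{D\cap S}$ and $r_{D\setminus S}$. Let $\cE_S(T)$ be the span of the slices $T(\cdot,r_{D\setminus S})$, and let $\rk_S(T)$ be its dimension. A nonzero table is a product across $S$ exactly when $\rk_S(T)=1$. We use three elementary facts.
\begin{enumerate}[(F1)]
\item $\rk_S(T)=\rk_{D\setminus S}(T)$, and $\rk_{S\cup S'}(T)\le\rk_S(T)\rk_{S'}(T)$ for disjoint $S,S'$. The inequality holds because $\cE_{S\cup S'}(T)\subseteq\cE_S(T)\otimes\cE_{S'}(T)$.
\item $\cE_S(T\otimes T')=\cE_S(T)\otimes\cE_S(T')$.
\item If $T=\sum_kf_k\otimes T_k$, where the $f_k$ are linearly independent tables on a set disjoint from $S$, then $\cE_S(T)=\sum_k\cE_S(T_k)$. This holds because each $T_k$ is obtained by applying to $T$ a functional dual to $f_k$.
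\end{enumerate}

The proof uses three lemmas, which are proved in Supplement~\ref{supp:lem}. The first is the rank inequality.

\begin{lemma}\label{l:rank}
Let $T=\sum_kf_k\otimes g_k\otimes t_k$ be a nonempty finite sum, with factors on disjoint sets $A_1,A_2,A_3$. Suppose that the $f_k$ are linearly independent, the $g_k$ are linearly independent, and every $t_k$ is nonzero. Then, for every set $S$,
\[
\rk_S(T)\ge\min_k\rk_S(t_k).
\]
\end{lemma}

The set $S$ may cut through $A_1$ and $A_2$, and the bound does not depend on the number of terms. From now on, the blocks of the first representation are called \emph{rows} and those of the second \emph{columns}. Remainders are neither. The next lemma concerns only the partitions.

\begin{lemma}\label{l:comb}
Suppose that $L,L'\ge2s+2$.
\begin{enumerate}[(a)]
\item If the partitions are neither nested nor crossed, then, possibly after exchanging them, there are a union $A$ of $s$ rows, a union $U$ of $2s+1$ columns with $A\cap U=\emptyset$, and a row $V$ that splits $U$.
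\item Suppose that they are crossed, and that either $L'\ge4s+2$, or $s=1$ and $L,L'\le5$. Then some union of columns splits at least $L-2s$ rows.
\end{enumerate}
\end{lemma}

The third lemma lists exactly the conditions it needs, because we will also apply it to local models.

\begin{lemma}\label{l:same}
Take any two representations of one law. Let $A$ be a union of rows that has full rank, let $U=W_1\cup\dots\cup W_{2s+1}$ be a union of columns disjoint from $A$, and let $V$ be a row that splits $U$. Assume that:
\begin{enumerate}[(i)]
\item the laws $P_k^V$ are distinct, the laws $Q_m^{W_c}$ are distinct for each $c\le2s+1$, and any $s$ of these columns together have full rank for the second representation;
\item if $V$ splits $W_c$, where $c\le 2s+1$, then no $Q_m^{W_c}$ is a product across $V$;
\item if $U$ splits $V$, then $P_1^V$ is not a product across $U$.
\end{enumerate}
Then the two representations have the same classes.
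\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Part (a) follows from Lemma~\ref{l:comb}(a) and Lemma~\ref{l:same}, whose conditions are contained in Assumptions~\ref{a:conn} and~\ref{a:inf}.

Next suppose that a union $S$ of columns splits at least $L-2s$ rows. Let $A_3$ consist of $L-2s$ split rows and the remainder $V_0$. Divide the other rows into two groups $A_1,A_2$ of $s$ rows each. Both groups have full rank. By Assumption~\ref{a:conn} and (F2), $\rk_S(P_k^{A_3})\ge2^{L-2s}$ for every $k$. On the other hand, each $Q_m$ is a product across $S$. Lemma~\ref{l:rank} therefore gives
\begin{equation}\label{eq:exp}
K'\ge\rk_S(P)\ge2^{L-2s}.
\end{equation}
Together with Lemma~\ref{l:comb}(b), this proves (b).

For (c), suppose that two admissible representations are crossed. If $s\ge2$, then $L'\ge4s+2$. If $s=1$, then either $L,L'\le5$, or we may exchange the representations so that $L'\ge6$. In every case Lemma~\ref{l:comb}(b) applies, and \eqref{eq:exp} contradicts $K'\le\Kb<2^{L-2s}$. So they are not crossed, and (a) gives the claim.
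\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:id}]
Admissibility implies $L\ge2s+2$, so it suffices to exclude nesting. In family (a), the set $V_0\cup V_\ell\cup W_0\cup W_c$ has fewer than $J$ items. In family (b), it contains at most two of the three specified items.

Now suppose that the classes are the same and the remainders are empty. Then $P_1$ is a product across every column, so by Assumption~\ref{a:conn} no column splits a row. Likewise, no row splits a column. Hence the partitions are equal.
\end{proof}

\subsection{Proof of Theorem~\ref{t:tree}}

Two bipartitions of $[J]$ into nonempty sides are \emph{compatible} if a side of one is disjoint from a side of the other. We use Buneman's splits-equivalence theorem \citep[Theorem 3.1.4]{SS}. It says that a pairwise compatible family is the family of bipartitions induced by the edges of a unique tree in which each item is attached to a vertex and every vertex of degree at most two carries an item. Distinct edges of this tree induce distinct bipartitions.

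\begin{proof}
(a) A partition with at least three blocks is not nested with itself. By Theorem~\ref{t:main}(c) and the last paragraph of the preceding proof, distinct elements of $\cN$ therefore have distinct, nested partitions.

Let $\Sigma$ be the family of bipartitions $\{W,W^c\}$, where $W$ ranges over the blocks of all elements of $\cN$. Fix $v\in\cN$. We claim that
\begin{equation}\label{eq:side}
\text{every member of $\Sigma$ has exactly one side contained in a block of $v$.}
\end{equation}
Both sides cannot be so contained, since $L_v\ge3$. The claim is clear for the blocks of $v$. For a block $W$ of another representation, nesting gives $V_*\cup W_*=[J]$, with $V_*$ a block of $v$. If $W\ne W_*$, then $W\subseteq V_*$, and if $W=W_*$, then $W^c\subseteq V_*$. This proves \eqref{eq:side}.

A set inside one block of $v$ is disjoint from $V$ or from $V^c$, for each block $V$ of $v$. Hence $\Sigma$ is pairwise compatible. Take its tree.

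Orient each edge away from the side given by \eqref{eq:side}, and let $x_v$ be a vertex with no outgoing edge. The items of each branch at $x_v$ lie in a single block of $v$. Now take a block $V$ of $v$ and the edge inducing $\{V,V^c\}$. The side of this edge away from $x_v$ lies in one branch, hence in one block, so it is $V$. That branch therefore carries exactly $V$. Since every branch carries an item, the branches at $x_v$ carry the blocks of $v$, one per branch, and $x_v$ carries no item.

The vertices $x_v$ are distinct because the partitions are. Edges are determined by their bipartitions, so every edge is incident to some $x_v$. Identify $x_v$ with $v$, subdivide each edge joining two elements of $\cN$, and call the vertices outside $\cN$ hubs. This tree has the required properties.

Conversely, in any tree with these properties every leaf carries an item. Suppressing the hubs of degree two that carry no item thus gives the tree of $\Sigma$, which proves uniqueness. There are at most $J$ leaves. The sum of $\deg-2$ over the non-leaf vertices is the number of leaves minus two, so $\sum_v(L_v-2)\le J-2$.

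\medskip
(b) Fix a hub $h$. For $v\in\partial h$, let $V_{v,h}$ be the block of $v$ carried by the branch containing $h$, and let $O_{v,h}$ be its complement. The sets $O_{v,h}$, $v\in\partial h$, together with $D_h$, partition $[J]$. Each $O_{v,h}$ is a union of $L_v-1\ge s$ blocks of $v$. The laws $P_{v,k}^{O_{v,h}}$, $k\in[K_v]$, are therefore linearly independent, and their span contains $\cE_{O_{v,h}}(P)$. Hence there is a unique array $\mu_h$ with
\begin{equation}\label{eq:hub}
P=\sum_{z_{\partial h}}\mu_h(z_{\partial h},\cdot)\otimes\bigotimes_{v\in\partial h}P_{v,z_v}^{O_{v,h}}.
\end{equation}
Summing over all responses shows that its entries sum to one. Comparing the coefficient of $P_{v,k}^{O_{v,h}}$ in \eqref{eq:hub} with that in the representation $v$ gives
\begin{equation}\label{eq:rec}
P_{v,k}^{V_{v,h}}=\sum_{z_{\partial h}:\,z_v=k}\frac{\mu_h(z_{\partial h},\cdot)}{\pi_{v,k}}\otimes\bigotimes_{w\in\partial h\setminus\{v\}}P_{w,z_w}^{O_{w,h}}.
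\end{equation}
Also, $P_{w,z_w}^{O_{w,h}}$ is the product of the laws $P_{w,z_w}^{V_{w,h'}}$ over the hubs $h'\ne h$ adjacent to $w$.

Root the tree at $v$. Start from $\pi_{v,k}P_{v,k}=\pi_{v,k}\bigotimes_hP_{v,k}^{V_{v,h}}$, where $h$ ranges over the neighbors of $v$, and substitute \eqref{eq:rec} repeatedly down to the leaves. Each hub contributes $\mu_h$ divided by the class proportion of its parent. The root has $L_v$ children and one initial factor $\pi_{v,k}$, while any other $w\in\cN$ has $L_w-1$ children. The result is the sum of \eqref{eq:tree} over all $z$ with $z_v=k$.

\medskip
(c) Let $B_v$ be the column-stochastic confusion matrix of the predictor for $v$. In the $\ell_1$ operator norm, $\|I-B_v\|\le2\epsilon$, so $\|B_v^{-1}\|\le(1-2\epsilon)^{-1}$. By \eqref{eq:hub}, applying $\bigotimes_{v\in\partial h}B_v$ to the class indices of $\mu_h$ gives the joint law of the predictions and $R_{D_h}$. This law has $\ell_1$ norm one, and inverting gives the bound.
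\end{proof}

\subsection{Proof of Proposition~\ref{p:sharp}}

\begin{proof}
In each construction, some class law of the first representation is not a product across a block of the second. The classes are therefore different. We code binary items by $0$ and $1$, write $\delta_v$ for the point mass at a binary vector $v$, and write $\bar v$ for the complement of $v$.

(a) Let $p_1\ne p_2$ be positive laws on $\{0,1\}$. For $n\ge3$ and $J=2n$, set
\[
P=\sum_{k,m=1}^2\mu_{km}\,p_k^{\otimes n}\otimes p_m^{\otimes n},\qquad\mu_{11}=\mu_{22}=\tfrac12-\alpha,\quad\mu_{12}=\mu_{21}=\alpha,
\]
where $\alpha\ne0$ is small and of either sign. Take $k$ as the class, the first $n$ items as singleton blocks, and the second half as one block. The class laws on that block are $(1-2\alpha)p_k^{\otimes n}+2\alpha p_{3-k}^{\otimes n}$. They are positive and distinct, and they have rank two across every splitting set. This representation is admissible, since $L=n+1>3$. The second is its mirror image. By \eqref{eq:hub}, the hub array between them is $(\mu_{km})$.

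(b) Index the items by an $L\times L$ grid, and let $R_{\ell c}=u_\ell+v_c\bmod2$ for independent fair bits $u_\ell,v_c$. Given the unordered pair $\{v,\bar v\}$, the rows are independent with law $(\delta_v+\delta_{\bar v})/2$. These $2^{L-1}$ laws have disjoint supports and rank two across every splitting set. The same holds for the columns given $\{u,\bar u\}$.

(c) On an $L\times L'$ grid with $L$ even,
\begin{equation}\label{eq:shor}
\sum_{\{v,\bar v\}}\ \sum_{\pm}(\delta_v\pm\delta_{\bar v})^{\otimes L}=2\sum_{\{u,\bar u\}:\ u\text{ has even weight}}(\delta_u+\delta_{\bar u})^{\otimes L'}.
\end{equation}
Here $v\in\{0,1\}^{L'}$ and $u\in\{0,1\}^L$. The products are over rows on the left and over columns on the right. Both sides equal twice the indicator of the arrays $(u_\ell+v_c\bmod2)$ with $u$ of even weight. The two sides have $2^{L'}$ and $2^{L-2}$ terms. On each side, the factors on a block are linearly independent and have rank two across every splitting set.

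It remains to remove the signs. To each item $j$, apply the linear map
\[
\delta_0\mapsto(1,1),\qquad\delta_1\mapsto(t_j,t_j+\alpha),
\]
where $t_j$ is the $c$th prime if $j$ is in column $c$. For $\alpha>0$ these maps are invertible, so they preserve ranks and linear independence. At $\alpha=0$, the image of $\delta_v\pm\delta_{\bar v}$ is a constant table. Its value is the sum or difference of two products of primes over complementary sets, which is nonzero. For small $\alpha>0$, each row factor thus has constant sign, and since $L$ is even we may replace it by its absolute value. The column factors are positive. Normalizing gives two representations of one law.

(d) Take the left side of \eqref{eq:shor} with $L=4$ and $L'=2$, and with blocks $\{1,2\},\{3,4\},\{5,6\},\{7,8\}$. It is $\sum_f(f\otimes f)\otimes(f\otimes f)$, where $f$ ranges over $\delta_{00}\pm\delta_{11}$ and $\delta_{01}\pm\delta_{10}$.

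The four tables $f\otimes f$ are orthogonal and have equal norm. They span the tables on four bits that are supported on patterns of even weight and are invariant under complementation. The sum is thus a multiple of the orthogonal projector onto this space, which is invariant under permutations of the four bits. Hence the same sum also decomposes over $\{1,3\},\{2,4\},\{5,7\},\{6,8\}$.

Apply the maps in (c) with $(t_j)=(2,3,5,7,2,3,5,7)$. Every factor has constant sign and occurs in both halves of its term, so the signs cancel. Now normalize.

(e) Index the items by the off-diagonal cells of an $L\times L$ grid, and draw $i$ uniformly from $[L]$. Place the law in (a), with $n=L-1$, on column $i$ and row $i$ as its first and second halves. Put zeros elsewhere. Each item reports its bit together with $i$.

The rows are independent in each of the $2L$ classes $(i,k)$. On any row, laws with different $i$ have disjoint supports and the two laws with the same $i$ are distinct. Each row therefore has full rank. Row $i$ is connected in the classes $(i,k)$. The same statements hold for the columns and the classes $(i,m)$.
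\end{proof}

\subsection{Proof of Theorem~\ref{t:est}}

We use the following version of Theorem~\ref{t:main}, which tolerates an error that does not depend on $J$.

\begin{lemma}\label{l:stab}
For every sufficiently small $\eta>0$, depending only on $(\Kb,C_{\max},d,\gamma)$, any two outlines that pass for the same $\widehat P$ are nested or have the same $K$ and partition.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:est}]
Let $\tau=\max_{|D|\le M}\|\widehat P^D-P^D\|_{\max}$. At most $(JC_{\max}+1)^M$ probabilities are involved. By Hoeffding's inequality and a union bound, $\tau\le c\sqrt{\log(J/\delta)/N}$ with probability at least $1-\delta$. We work on this event, and the rest of the argument is deterministic. By increasing $c_1$, we can make $\tau$ smaller than any given constant.

\emph{The list contains a correct outline.}
There are at least four true blocks. Choose $H^1,\dots,H^4$ in four of them as in Assumption~\ref{a:sig}(b). The $k$th row $\phi$ of the pseudoinverse of $\Theta_{H^a}\diag(\pi)$ has entries bounded by $\gamma^{-2}$. Its mean in class $k'$ is $\mathbb I(k=k')/\pi_k$. Call $a$ \emph{clean} for $A$ if $A$ avoids the block of $H^a$. For clean $a$, block independence gives
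\begin{equation}\label{eq:dual}
\mathbb E\big[\phi(R_{H^a})\,\mathbb I(R_A=r)\big]=P_k^A(r).
\end{equation}
Rounding these tables toward zero gives a guess. For this guess, for $|A|\le\max(d,2)$ and for clean $a$,
\[
\|\widehat P_{k,a}^A-P_k^A\|_{\max}\le\epsilon+C_{\max}^d\gamma^{-2}\tau.
\]
Take $\epsilon$ and $\tau$ so small that every clean estimate of $\dep$ or $\sigma_K$ has error at most $\gamma/4$.

A pair from two different blocks has at least two clean indices, so it receives at most two votes. A set within one block has at least three clean indices. It therefore wins the vote if its true value is at least $\gamma$, and it wins only if its true value is at least $\gamma/2$.

It follows that each $G_k$ has the true blocks as its components and that every block receives a probe. It also follows that each marginal of the true representation is a local model for this outline. The outline passes when $\tau\le\eta$, and Lemma~\ref{l:stab} completes (a). Two partitions whose blocks all have fewer than $J/2$ items are not nested, which gives the first claim of (b).

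\emph{The selected probes are well conditioned.}
View the law on $H_1\cup H_2$ as a matrix. For a local model, its $K$th singular value is at least $\gamma^3/8$. The true matrix $\Theta_{H_1}\diag(\pi)\Theta_{H_2}^\top$ is within $C_{\max}^d(\eta+\tau)$ of such a matrix in operator norm. For small $\eta$ and $\tau$, this is at most $\gamma^3/16$. Since $\|\diag(\pi)\Theta_{H_2}^\top\|\le1$, we get $\sigma_K(\Theta_{H_1})\ge\gamma^3/16$. The same holds for $H_2$ and $H_3$. So the truth is feasible in Step 3, and the fitted law is within $2\tau+1/N$ of the true law.

\emph{The fit is stable.}
On the compact feasible set, the map from parameters to laws is injective up to relabeling. This is the case of Kruskal's theorem in which all three factor matrices have full column rank.

Its differential is also injective. To see this, put $f_k=\pi_kP_k^{H_1}$, $g_k=P_k^{H_2}$ and $t_k=P_k^{H_3}$, and suppose that
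\[
\sum_k\big(\dot f_k\otimes g_k\otimes t_k+f_k\otimes\dot g_k\otimes t_k+f_k\otimes g_k\otimes\dot t_k\big)=0.
\]
Applying the functionals dual to $f_k$ and $g_k$ shows that $\dot t_k$ is a multiple of $t_k$. Its entries sum to zero, so $\dot t_k=0$. Similarly $\dot g_k=0$, and then $\dot f_k=0$.

The inverse map is thus locally Lipschitz. By compactness it is Lipschitz up to relabeling, and the constant is uniform because only finitely many table sizes occur. The fitted parameters, and hence the pseudoinverses, have error $O(\tau+1/N)$. Identity \eqref{eq:dual} now gives the bound in (b).

\emph{Running time.}
There are $O(J^{4d})$ guesses, and each is processed in polynomial time. Each outline requires $O(J^M)$ tests. Every test, and the fit in Step 3, is a semialgebraic problem with a bounded number of variables and constraints of bounded degree. It can be solved in time polynomial in the bit length of its input.
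\end{proof}

\section{Proof of Lemmas}\label{supp:lem}

\begin{proof}[Proof of Lemma~\ref{l:rank}]
Put $n_1=\rk_{S\cap A_1}(T)$ and $n_2=\rk_{S\cap A_2}(T)$. Both are positive, since $T\ne0$. The hypotheses are symmetric in $A_1$ and $A_2$, so assume $n_1\le n_2$. By (F2) and (F3),
\[
\cE_{S\cap A_2}(T)=\sum_k\cE_S(g_k),\qquad\cE_{S\setminus A_1}(T)=\sum_k\cE_S(g_k)\otimes\cE_S(t_k).
\]
Choose a basis $e_1,\dots,e_{n_2}$ of the first space such that each $e_i$ lies in some $\cE_S(g_{k(i)})$. The spaces $e_i\otimes\cE_S(t_{k(i)})$ lie in the second space, and their sum is direct. Hence
\[
\rk_{S\setminus A_1}(T)\ge n_2\min_k\rk_S(t_k).
\]
The complement of $S\setminus A_1$ is the disjoint union of $S^c$ and $S\cap A_1$. By (F1),
\[
\rk_{S\setminus A_1}(T)\le\rk_S(T)\,n_1\le\rk_S(T)\,n_2.
\]
Combining the last two displays and dividing by $n_2$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:comb}]
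(a) The partitions are not crossed. After exchanging them if necessary, some $s$ rows are therefore disjoint from a union $U$ of $2s+1$ columns. If a row splits $U$, we are done.

Otherwise, any row that meets $U$ contains it, so at most one row meets $U$. Let $V$ be that row, or any row if there is none. Let $U'$ be the union of the other $L-1\ge2s+1$ rows. It is disjoint from $U$, and in particular from some $s$ columns.

If no column splits $U'$, then $U'$ lies in one column or in $W_0$, and the partitions are nested. So some column $W$ splits $U'$. Pick an item in $U'\cap W$ and an item in $U'\setminus W$, and choose $2s+1$ rows in $U'$ whose union contains both. This is the required configuration with rows and columns exchanged.

(b) If $L'\ge4s+2$, let $S$ be a union of $2s+1$ columns. At most $s-1$ rows are disjoint from $S$. At most $s-1$ rows lie inside $S$, because such rows miss the other $L'-2s-1\ge2s+1$ columns. All remaining rows are split.

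If $s=1$ and $L,L'\in\{4,5\}$, then every row meets at least two columns. Let $S$ be the union of a uniformly random pair of columns. It contains exactly one of two given columns with probability $2(L'-2)/\binom{L'}2\ge3/5$. So some choice of $S$ splits at least $3L/5\ge L-2$ rows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:same}]
\emph{Step 1. A combination of several classes does not factorize.}
Let $T=\sum_mw_mQ_m^U$, with at least two of the real coefficients $w_m$ nonzero. We claim that $\rk_V(T)\ge2$.

Suppose first that $V$ splits some $W_c$ in $U$. Apply Lemma~\ref{l:rank} to the nonzero terms, with $A_3=W_c$ and with the other $2s$ columns in two groups of $s$. The claim follows from (i) and (ii).

Otherwise, $V$ divides the $2s+1$ columns into two nonempty groups. The larger group has full rank. By (F3), $\rk_V(T)$ is then the dimension of the span of the laws on the smaller group, taken over the classes with $w_m\ne0$. These are distinct probability laws, so the dimension is at least two.

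\emph{Step 2. Each class of the first representation selects one of the second.}
Since $A$ has full rank and is disjoint from $U$, (F2) and (F3) give
\[
\cE_U(P_k)=\cE_U(P_k^{A^c})\subseteq\cE_U(P)\subseteq\spn\{Q_m^U:m\in[K']\}.
\]
The law $P_k$ is a product across $V$. By (F2), $\cE_U(P_k)=E\otimes E'$ for nonzero spaces $E$ and $E'$ of tables on $U\cap V$ and $U\setminus V$.

By Step 1, every nonzero product $e\otimes e'$ in this space is a multiple of a single $Q_m^U$. These products thus lie on finitely many lines, which forces $\dim E=\dim E'=1$. Hence there is an index $m(k)$ such that
\begin{equation}\label{eq:sel}
P_k=Q_{m(k)}^U\otimes P_k^{U^c}.
\end{equation}

\emph{Step 3. The selection is a relabeling.}
By \eqref{eq:sel}, $P_1^V$ is a product across $U$. So (iii) implies that $U$ does not split $V$. Since $V$ meets $U$, we have $V\subseteq U$. Then $P_k^V=Q_{m(k)}^V$, and (i) shows that $k\mapsto m(k)$ is injective. Finally,
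\[
\sum_kQ_{m(k)}^U\otimes\pi_kP_k^{U^c}=P=\sum_mQ_m^U\otimes\pi_m'Q_m^{U^c}.
\]
The $Q_m^U$ are linearly independent. Hence every $m$ equals some $m(k)$, and $\pi_kP_k^{U^c}=\pi'_{m(k)}Q_{m(k)}^{U^c}$. Summing entries gives $\pi_k=\pi'_{m(k)}$, and \eqref{eq:sel} gives $P_k=Q_{m(k)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:stab}]
Take two outlines that are not nested and that differ in $K$ or in the partition. Both have at least four blocks. We find a set $D$ with $|D|\le M$ on which their sets of laws $\cM_D$ and $\cM'_D$ are disjoint. We use the fact that, when a set splits a block, each graph of that outline has an edge in the block that crosses the set. By Lemma~\ref{l:comb} with $s=1$, one of two cases holds, possibly after exchanging the outlines.

\emph{Case 1. A union $S$ of columns splits at least $L-2\ge t_0$ rows.}
Choose $t_0$ split rows and two other rows. Let $D$ contain the probes of the two other rows. For each of the $t_0$ rows and each $k$, add the ends of an edge of $G_k$ in that row that crosses $S$. Then $|D|\le2d+2\Kb t_0\le M$.

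By Lemma~\ref{l:rank} and (F2), every law in $\cM_D$ has rank at least $2^{t_0}>\Kb$ across $S$. Every law in $\cM'_D$ has rank at most $\Kb$ across $S$. So the two sets are disjoint.

\emph{Case 2. A row $A$ is disjoint from a union $U$ of three columns, and a row $V$ splits $U$.}
Let $D$ consist of:
\begin{itemize}
\item the probes of $A$, of $V$ and of the three columns;
\item an item of $U\cap V$ and an item of $U\setminus V$;
\item for each of the three columns that $V$ splits, and each graph of the second outline, the ends of an edge in that column that crosses $V$;
\item if $U$ splits $V$, the ends of an edge of $G_1$ in $V$ that crosses $U$;
\item if the partitions differ, the ends of an edge in the first graph of one outline that joins two blocks of the other.
\end{itemize}
The last edge exists because some block of one partition is split by a block of the other. We have $|D|\le5d+6\Kb+6\le M$.

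Suppose that local models for the two outlines on $D$ have the same law. They satisfy the hypotheses of Lemma~\ref{l:same}, with $A$, $U$ and $V$ intersected with $D$. So they have the same classes, and in particular $K=K'$. The partitions must therefore differ. The ends of the last edge are then dependent in a class of one model and independent in every class of the other, which is a contradiction. Again the two sets are disjoint.

Up to renaming items, only finitely many pairs $(\cM_D,\cM'_D)$ with $|D|\le M$ can occur, whatever the value of $J$. Indeed, a pair is determined by $K$, $K'$, the numbers of categories, and the blocks, probes and edges within $D$. All these sets are compact. The distances between the disjoint nonempty pairs therefore have a positive lower bound that depends only on $(\Kb,C_{\max},d,\gamma)$. If $2\eta$ is below this bound, the two outlines cannot both pass.
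\end{proof}

\end{document}
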